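\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}

\title{Distributed approachability with row-stochastic weights:
an exact criterion for adaptive networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $n$ players repeatedly averages its neighbors' past allocations and adds
a bounded random reward that satisfies Blackwell's condition for a compact convex
target set. Bauso and Notarstefano proved that the average allocations approach
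the target under doubly stochastic weights. We let the weights range over a closed
family of row-stochastic matrices and depend on past play. Approachability then
holds for all such targets, rewards and switching rules if and only if the family
is \emph{cancellation-free}: a probability vector fixed by an average of products
of its matrices is fixed by each of these products. For cancellation-free families
with positive diagonals and nonzero entries bounded away from zero, we also bound
the worst-case expected distance at time $t$. It is of order $t^{-1/2}$ if all
right-infinite products converge. Otherwise $n\ge3$ and, up to constants, it lies
between $(\log t)^{-(n-2)}$ and $(\log^{(n-2)}t)^{-1/2}$, where $\log^{(k)}$ is the
$k$-fold iterated logarithm. The upper bound is attained for every $n\ge3$.
\end{abstract}

\section{Introduction}

In the allocation process of Bauso and Notarstefano \cite{BN}, players average
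over space, by mixing their neighbors' allocations, and over time, by adding a new
reward. Theorems 1 and 3 of \cite{BN} state that the average allocations approach
a convex target set, also against adversarial disturbances, when the weights are
doubly stochastic and satisfy standard positivity and connectivity assumptions.
We determine exactly which closed families of weights give this conclusion when
the network may react to the play.

\noindent{\bf Motivations.}
In a coalitional game with transferable utilities (TU game), the natural target is
the core. A player can make its own weights sum to one, but making the columns sum
to one requires coordination. Moreover, whom a negotiator listens to may depend on
the offers made so far. Together, these two features can turn zero-mean
fluctuations of the rewards into a permanent bias.

\noindent{\bf Highlights of contributions.}
Throughout, the target is compact and convex, and the rewards are bounded and
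satisfy Blackwell's condition.
(i) Arbitrary row-stochastic weights suffice if the condition holds for the
realized rewards, or if the weights are fixed in advance (Theorem~\ref{thm:easy}).
(ii) Our main result covers random rewards and adaptive weights from a closed
family. Approachability is then guaranteed if and only if the family is
cancellation-free (Theorem~\ref{thm:main}).
(iii) Under the positivity and connectivity assumptions of \cite{BN}, the
criterion becomes the existence of a common fixed probability vector. Without one,
the players can be led to agree on a point outside the target
(Theorem~\ref{thm:cons}).
(iv) For cancellation-free families satisfying the positivity assumption, we
characterize when Blackwell's rate $t^{-1/2}$ holds, show that no other power of
$t$ is a worst-case rate, and find the slowest possible rate for each $n$
(Theorem~\ref{thm:rate}).

\noindent{\bf Related literature.}
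Approachability is due to Blackwell \cite{B56}, and Lehrer \cite{L02} applied it
to allocation processes. Other distributed schemes that converge to the core appear
in \cite{NB13,RG1,RG2}. Raja and Grammatico \cite{RG1} study the process of
\cite{BN} through paracontractions. They keep double stochasticity and name its
relaxation to row stochasticity as future work.

In distributed stochastic approximation and optimization, column stochasticity has
been weakened to hold only in the mean \cite{BFH,AT}. The closest work to our
negative results is by Morral, Bianchi and Fort \cite{MBF}. For a given joint law
of weights and innovations, under a contraction assumption, they compute the mean
field of the algorithm, which reflects the correlation between the two.
Lemma~\ref{lem:attack} uses the same mechanism. Our question is different: we ask
which families are safe under \emph{every} adaptive rule, with no contraction
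assumed.

Families whose right-infinite products all converge were studied by Daubechies and
Lagarias \cite{DL}. For finite families, the link between this property and
bounded variation of trajectories is due to Vladimirov, Elsner and Beyn
\cite{VEB}. Cutting a product into minimal blocks, as we do, is a familiar device
in that literature. Our slowest example nests what are called leaks in the theory
of probabilistic automata \cite{FGKO}.

Section~\ref{sec:model} sets up the model and Section~\ref{sec:results} states the
results. Section~\ref{sec:ex} gives examples and Section~\ref{sec:conc} concludes.
The proofs are in the Appendix.

\noindent{\bf Notation.}
Allocations and the canonical vectors $e_i$ are columns, probability vectors are
rows, and a prime denotes transposition. Entries are written $[x]_j$ and
$[A]_{ij}$. Unless a subscript is shown, the norm of a vector is Euclidean and the
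norm of a matrix is its largest absolute row sum. The projection on $X$ is
$P_X[\cdot]$. The $k$-fold iterates of $\log$ and $\exp$ are $\log^{(k)}$ and
$\exp^{(k)}$.

A set $\cB$ of row-stochastic matrices has an \emph{arrow} $i\to j$ if
$[B]_{ij}>0$ for some $B\in\cB$. A set of indices is \emph{closed for $\cB$} if no
arrow leaves it, and a \emph{class} of $\cB$ is a minimal nonempty such set. We
write $F(\cB)$ for the space of row vectors $p$ with $pB=p$ for all $B\in\cB$, and
say that $\cB$ \emph{fixes} these vectors. For a single matrix $M$, it is standard
that $F(M)$ has a basis of probability vectors, one for each class, whose supports
are the classes.

\section{Distributed reward allocation algorithm}\label{sec:model}

Let $N=\{1,\dots,n\}$, $n\ge2$, be the set of players. For $t\ge0$, the average
allocation $\hat x_i(t)\in\real^d$ of player $i$ is updated by
\begin{equation}\label{dyn}
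\hat x_i(t+1)=\frac{t}{t+1}\,w_i(t)+\frac1{t+1}\,x_i(t+1),
\qquad w_i(t)=\sum_{j=1}^n[A(t)]_{ij}\,\hat x_j(t).
\end{equation}
Here $A(t)$ is the weight matrix, $x_i(t+1)$ is the new reward, and the
$\hat x_i(0)$ are given vectors.

{\bf Problem.} Find the families of weight matrices for which
$\dist(\hat x_i(t),X)\to0$ for all $i$, however the matrices are selected during
the play, and find the speed of convergence.

\subsection{Motivations}
A TU game assigns a value $\eta_S$ to each coalition $S\subseteq N$. Its core
consists of the $x\in\real^n$ with $\sum_{j\in N}[x]_j=\eta_N$ and
$\sum_{j\in S}[x]_j\ge\eta_S$ for all nonempty $S$. The core is compact and convex.
Approaching it means that, in the long run, no coalition gains by leaving.

\subsection{Main assumptions}
A filtration $(\cF_t)$ describes the history of the play. The first two assumptions
are always in force.

\begin{assumption}\label{as:w}
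The family $\cA$ is a nonempty closed set of $n\times n$ row-stochastic matrices.
Each $A(t)$ belongs to $\cA$ and is $\cF_t$-measurable.
\end{assumption}

\begin{assumption}\label{as:b}
The set $X\subset\real^d$ is nonempty, closed and convex. The set $X$ and all
rewards lie in the unit ball, $x_i(t)$ is $\cF_t$-measurable, and for all $i$ and
$t$,
\begin{equation}\label{black}
\big(w_i(t)-P_X[w_i(t)]\big)'\big(\E[x_i(t+1)\mid\cF_t]-P_X[w_i(t)]\big)\le0 .
\end{equation}
\end{assumption}

The unit ball is only a normalization. Inequality \eqref{black} is Blackwell's
condition, which Assumptions 4 and 5 of \cite{BN} impose in a strict form. It holds
when each player uses Blackwell's mixed action against an arbitrary opponent, in a
finite game in which $X$ is approachable. The rewards of different players may be
correlated.

A \emph{process over $\cA$} is any choice of $d$, $X$, filtration, weights and
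rewards satisfying these assumptions. The worst-case error of $\cA$ is
\[
r(t)=\sup\ \E\max_{i\in N}\dist(\hat x_i(t),X),
\]
where the supremum is over all processes over $\cA$.

The next two assumptions are the positivity and connectivity conditions of
\cite{BN}. They are used only where stated.

\begin{assumption}\label{as:alpha}
There is $\alpha\in(0,1)$ such that every matrix in $\cA$ has a positive diagonal
and no entry in $(0,\alpha)$.
\end{assumption}

\begin{assumption}\label{as:conn}
There is an integer $Q\ge1$ such that, for every $k\ge0$, the arrows of
$\{A(kQ),\dots,A(kQ+Q-1)\}$ form a strongly connected graph on $N$.
\end{assumption}

\section{Main results}\label{sec:results}

\subsection{Approachability with row-stochastic weights}
We first remove the geometry of $X$ from the problem. A \emph{noise process}
consists of weights as in Assumption~\ref{as:w} and $\cF_t$-measurable vectors
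$\xi(t)\in[-1,1]^n$ with $\E[\xi(t+1)\mid\cF_t]=0$. Its state is given by
\[
Z(0)=0,\qquad Z(t+1)=A(t)Z(t)+\xi(t+1).
\]
Unrolling the recursion gives
\begin{equation}\label{back}
[Z(T)]_i=\sum_{s=1}^Tp_s\,\xi(s),\qquad p_T=e_i',\quad p_s=p_{s+1}A(s).
\end{equation}
Let $g(t)$ be the supremum of $\E\|Z(t)\|_\infty$ over all noise processes.

\begin{lemma}\label{lem:red}
For every process over $\cA$ there is a noise process with the same weights such
that $t\dist(\hat x_i(t),X)\le2[Z(t)]_i+6\sqrt t$ for all $i$ and $t\ge1$.
Conversely, every noise process defines a process over $\cA$ with
$X=\{0\}\subset\real$ and $\hat x_i(t)=[Z(t)]_i/t$. Hence
\[
\frac{g(t)}t\le r(t)\le\frac{2g(t)}t+\frac6{\sqrt t}.
\]
\end{lemma}

In two elementary cases, no condition on the family is needed.

\begin{theorem}\label{thm:easy}
Let Assumptions \ref{as:w}--\ref{as:b} hold, and let $i\in N$ and $t\ge1$.

(a) If \eqref{black} always holds with the reward in place of its conditional
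mean, then $\dist(\hat x_i(t),X)\le2/\sqrt t$.

(b) If the sequence of weights is deterministic, then for every $\lambda>0$,
\[
\Pr\big(\dist(\hat x_i(t),X)>(6+2\lambda)/\sqrt t\,\big)\le e^{-\lambda^2/2}.
\]
In both cases all average allocations approach $X$ with probability one (w.p.1).
\end{theorem}

\subsection{Adversarial disturbance and consensus}
When the rewards are random and the weights are adaptive, the vector $p_s$ in
\eqref{back} depends on $\xi(s)$. The terms of the sum then need not have mean zero.

A \emph{word} is a finite sequence of matrices of $\cA$, called its \emph{letters}.
In formulas a word stands for its product, and the empty word stands for $I$. Let
$\cS$ be the set of products of nonempty words.

\begin{definition}
The family $\cA$ is \emph{cancellation-free} if, for every probability vector
$\pi$, every $k\ge1$ and all $P_1,\dots,P_k\in\cS$,
\[
\sum_{l=1}^k(\pi P_l-\pi)=0\quad\Longrightarrow\quad\pi P_1=\dots=\pi P_k=\pi .
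\]
\end{definition}

The condition can be read from the classes of subfamilies.

\begin{lemma}\label{lem:struct}
(a) If $\cA$ is cancellation-free and $\cB\subseteq\cS$, then $F(\cB)$ has a basis
consisting of one probability vector $\pi_C$ with support $C$ for each class $C$
of $\cB$.

(b) Suppose that every finite $\cB\subseteq\cS$ fixes a probability vector
supported in each of its classes. Then $\cA$ is cancellation-free. If all matrices
in $\cA$ have positive diagonals, it is enough to test finite $\cB\subseteq\cA$.
\end{lemma}

For example, a family that fixes a positive probability vector $\pi$ is
cancellation-free. Indeed, no mass of $\pi$ leaves a class, so none enters it, and
the restriction of $\pi$ to the class is fixed.

The next lemma converts a cancellation, even an approximate one, into a drift.

\begin{lemma}\label{lem:attack}
Let $(\zeta,W)$ be a random pair with finitely many values, where $\zeta$ is a fair
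sign and $W$ is a word of length between $1$ and $\ell$. Suppose that a probability
vector $\pi$ and an index $j$ satisfy
\[
\|\pi\,\E W-\pi\|_1\le\theta,\qquad \pi\,\E[\zeta W]\,e_j\ge\gamma .
\]
Then some noise process with noise in $\{-1,0,1\}^n$ satisfies
$\E\|Z(t)\|_\infty\ge(\gamma-\theta t)\,t/\ell$ for all $t\ge1$.
\end{lemma}

Our main theorem says that exact cancellations are the only obstruction.

\begin{theorem}\label{thm:main}
For a nonempty closed family $\cA$ of row-stochastic matrices, the following are
equivalent.

(i) The family $\cA$ is cancellation-free.

(ii) Every process over $\cA$ satisfies
$\lim_{t\to\infty}\sum_{i=1}^n\dist(\hat x_i(t),X)=0$ w.p.1.

(iii) $\lim_{t\to\infty}r(t)=0$.

If they fail, there is a process with $X=\{0\}\subset\real$ and rewards in
$\{-1,0,1\}$ for which $\E\max_i\dist(\hat x_i(t),X)$ is bounded away from zero for
$t\ge1$.
\end{theorem}

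The set of all doubly stochastic matrices fixes the uniform vector, so
Theorem~\ref{thm:main} contains Theorems 1 and 3 of \cite{BN}. The rewards in the
counterexample arise in a finite game: matching pennies, with the player mixing
evenly and the opponent allowed to abstain.

We now add connectivity and consider consensus. Assumption~\ref{as:conn} can hold
only if the arrows of $\cA$ form a strongly connected graph.

\begin{theorem}\label{thm:cons}
Let Assumption~\ref{as:alpha} hold, and let the arrows of $\cA$ form a strongly
connected graph.

(a) Suppose that $\cA$ fixes a probability vector $\pi$. Then $\cA$ is
cancellation-free and $r(t)=O(t^{-1/2})$. Every process satisfying
Assumption~\ref{as:conn} reaches consensus, with
\[
\Big\|\hat x_i(t)-\frac1t\sum_{s=1}^t\sum_{j=1}^n[\pi]_j\,x_j(s)\Big\|
\le\frac{2nQ\alpha^{-nQ}}t\qquad\text{for all }i\in N,\ t\ge1 .
\]

(b) Otherwise, there is a process with $X=\{0\}\subset\real$ that satisfies
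Assumption~\ref{as:conn} for some $Q$, and in which all $\hat x_i(t)$ converge
w.p.1 to the same positive constant.
\end{theorem}

\subsection{Rates of convergence}
The speed of convergence depends on how far the vectors $p_s$ in \eqref{back} can
travel. The \emph{variation} of a word $A_1\cdots A_m$ from a row vector $p$ is
\[
\sum_{s=1}^m\|pA_1\cdots A_s-pA_1\cdots A_{s-1}\|_1 .
\]
The variation of the word is the maximum of this sum over probability vectors $p$.
Let $V(T)$ be the supremum of the variation over words of length at most $T$.

\begin{lemma}\label{lem:var}
There is an absolute constant $c$ such that $g(T)\le cn\sqrt{(1+V(T))\,T}$.
\end{lemma}

Two lemmas describe the growth of $V$. From here on, constants may depend on $\cA$.

\begin{lemma}\label{lem:tower}
Let $\cA$ be cancellation-free and satisfy Assumption~\ref{as:alpha}, with $n\ge3$.
Then $V(T)=O(T/\log^{(n-2)}T)$.
\end{lemma}

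\begin{lemma}\label{lem:gap}
Let $\cA$ be cancellation-free and satisfy Assumption~\ref{as:alpha}. If $V$ is
unbounded, then $n\ge3$ and there are a probability vector $p$, a matrix $B\in\cA$
and a row-stochastic matrix $R$ with
\[
pB\ne p,\qquad pBR=p .
\]
Moreover, for each $\varepsilon\in(0,1/2)$, the matrix $R$ is within $\varepsilon$
of a word of length $O((\log(1/\varepsilon))^{n-2})$.
\end{lemma}

\begin{theorem}\label{thm:rate}
Let $\cA$ be closed and cancellation-free, and let Assumption~\ref{as:alpha} hold.
There are $c_1,c_2>0$ such that the following bounds hold for all large $t$.

(a) If $\lim_{m\to\infty}A_1A_2\cdots A_m$ exists for every sequence in $\cA$, then
\[
c_1t^{-1/2}\le r(t)\le c_2t^{-1/2}.
\]

(b) Otherwise $n\ge3$ and
\[
\frac{c_1}{(\log t)^{n-2}}\le r(t)\le\frac{c_2}{\sqrt{\log^{(n-2)}t}} .
\]

Moreover, for every $n\ge3$ there is a family of $n$ matrices that satisfies these
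hypotheses with $\alpha=1/2$ and has $r(t)=\Theta\big((\log^{(n-2)}t)^{-1/2}\big)$.
\end{theorem}

The products in (a) grow to the right, whereas those of a consensus iteration grow
to the left. By Theorem~\ref{thm:cons}, case (b) occurs only when the arrows of
$\cA$ do not form a strongly connected graph.

\section{Examples}\label{sec:ex}

\emph{Agreement outside the core.}
Take two players with $\eta_{\{1\}}=\eta_{\{2\}}=1$ and $\eta_N=2$, so that the core
is $\{(1,1)'\}$ (we omit the rescaling to the unit ball). Player 1 proposes $(2,0)'$
or $(0,2)'$ according to a fair coin, and player 2 always proposes $(1,1)'$.
Condition \eqref{black} holds with equality. Let both rows of $A(t)$ be $(2/3,1/3)$
if $x_1(t)=(2,0)'$, and $(1/3,2/3)$ otherwise. These matrices are positive,
independent over time, and doubly stochastic in the mean. Yet $w_1(t)=w_2(t)$ is an
average of $t$ independent vectors, each equal to $(5/3,1/3)'$ or $(2/3,4/3)'$ with
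probability $1/2$. Both allocations converge to $(7/6,5/6)'$, which player 2 would
reject.

\emph{Hierarchies.}
Let $\cA$ be a closed family of lower triangular matrices satisfying
Assumption~\ref{as:alpha}. Every class of every subfamily is a singleton, so $\cA$
is cancellation-free. The sums $\sum_{i\le k}[pA_1\cdots A_m]_i$ are nondecreasing
in $m$ for each probability vector $p$, so Theorem~\ref{thm:rate}(a) applies.
Blackwell's rate thus holds, although no positive vector is fixed unless
$\cA=\{I\}$.

\emph{The slowest family.}
For $n\ge3$ let $\cA=\{I,B_1,\dots,B_{n-1}\}$, with the following off-diagonal
arrows:
\begin{equation}\label{slow}
\begin{gathered}
B_1:\ 2\to1;\qquad B_2:\ 1\to2,\ 2\to3;\\
B_k:\ k\to1,\ 2\to k+1\qquad(3\le k\le n-1).
\end{gathered}
\end{equation}
Each listed arrow has weight $1/2$, and the rest of each row is on the diagonal.
Player $n$ listens to nobody, and everyone else listens to player $n$, possibly
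through intermediaries. This family attains the last claim of
Theorem~\ref{thm:rate}. With four players, the worst-case error is of order
$1/\sqrt{\log\log t}$.

\section{Conclusions}\label{sec:conc}
For closed families of row-stochastic weights chosen adaptively, distributed
approachability is guaranteed exactly when the family is cancellation-free. Under
the usual positivity assumption, the worst-case error of such a family is either of
order $t^{-1/2}$ or at least an inverse power of $\log t$. We have not determined
whether the exponent $n-2$ in the lower bound of Theorem~\ref{thm:rate}(b) is
optimal, nor which rates occur without Assumption~\ref{as:alpha}.

\begin{thebibliography}{99}
\bibitem{AT} A. Aghajan and B. Touri. Distributed optimization over dependent
random networks. arXiv:2010.01956.
\bibitem{BN} D. Bauso and G. Notarstefano. Distributed $n$-player approachability
and consensus in coalitional games. \emph{IEEE Trans. Autom. Control},
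60(11):3107--3112, 2015. Statement numbers refer to arXiv:1310.1874.
\bibitem{BFH} P. Bianchi, G. Fort, and W. Hachem. Performance of a distributed
stochastic approximation algorithm. arXiv:1203.1505.
\bibitem{B56} D. Blackwell. An analog of the minimax theorem for vector payoffs.
\emph{Pacific J. Math.}, 6:1--8, 1956.
\bibitem{BHOT} V. D. Blondel, J. M. Hendrickx, A. Olshevsky, and J. N. Tsitsiklis.
Convergence in multiagent coordination, consensus, and flocking. In \emph{44th IEEE
Conf. on Decision and Control}, pages 2996--3000, 2005.
\bibitem{DL} I. Daubechies and J. C. Lagarias. Sets of matrices all infinite
products of which converge. \emph{Linear Algebra Appl.}, 161:227--263, 1992.
\bibitem{EW} M. Einsiedler and T. Ward. \emph{Ergodic Theory with a View Towards
Number Theory}. Springer, 2011.
\bibitem{FGKO} N. Fijalkow, H. Gimbert, E. Kelmendi, and Y. Oualhadj. Deciding the
value 1 problem for probabilistic leaktight automata. arXiv:1504.04136.
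\bibitem{L02} E. Lehrer. Allocation processes in cooperative games.
\emph{Int. J. Game Theory}, 31:341--351, 2003.
\bibitem{MBF} G. Morral, P. Bianchi, and G. Fort. Success and failure of
adaptation-diffusion algorithms for consensus in multi-agent networks.
arXiv:1410.6956.
\bibitem{NB13} A. Nedi\'c and D. Bauso. Dynamic coalitional TU games: Distributed
bargaining among players' neighbors. \emph{IEEE Trans. Autom. Control},
58(6):1363--1376, 2013.
\bibitem{RG1} A. A. Raja and S. Grammatico. Distributed payoff allocation in
coalitional games via time varying paracontractions. arXiv:1911.12776.
\bibitem{RG2} A. A. Raja and S. Grammatico. Payoff distribution in robust
coalitional games on time-varying networks. arXiv:2009.03783.
\bibitem{VEB} A. Vladimirov, L. Elsner, and W.-J. Beyn. Stability and
paracontractivity of discrete linear inclusions. \emph{Linear Algebra Appl.},
312:125--134, 2000.
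\end{thebibliography}

\section*{Appendix}

We use the following standard facts. A sum $S$ of $m$ martingale differences
bounded by $1$ satisfies $\Pr(S>\lambda\sqrt m)\le e^{-\lambda^2/2}$
(Azuma--Hoeffding). Consequently $\E S^4\le16m^2$, and averages of bounded
martingale differences tend to zero w.p.1 (the strong law). A sum of $m$
independent fair signs satisfies
$\E|S|\ge(\E S^2)^{3/2}(\E S^4)^{-1/2}\ge\sqrt{m/3}$. From \cite{EW} we use
Birkhoff's theorem, the ergodic decomposition, and the fact that the first-return
map to an event of positive probability preserves the conditional law given that
event.

\subsection*{Proof of Lemma \ref{lem:red}}
Put $D_i(t)=t\dist(\hat x_i(t),X)$. Fix $i$ and $t$, and let
$u=t(w_i(t)-P_X[w_i(t)])$ and $y=x_i(t+1)-P_X[w_i(t)]$. Then $\|y\|\le2$ and
$(t+1)(\hat x_i(t+1)-P_X[w_i(t)])=u+y$. As in \cite{B56,BN}, this identity and the
convexity of the distance give
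\begin{equation}\label{step}
D_i(t+1)^2\le\|u\|^2+2u'y+4,\qquad \|u\|\le\sum_j[A(t)]_{ij}D_j(t).
\end{equation}
Set $\rho_i(t)=(D_i(t)^2+t+1)^{1/2}$ and $\bar\rho=(\|u\|^2+t+1)^{1/2}$. The map
$z\mapsto(z^2+t+1)^{1/2}$ is convex and increasing on $[0,\infty)$, so
$\bar\rho\le\sum_j[A(t)]_{ij}\rho_j(t)$. Define
\[
[\xi(t+1)]_i=\frac{u'\big(x_i(t+1)-\E[x_i(t+1)\mid\cF_t]\big)}{2\bar\rho}.
\]
This is a martingale difference bounded by $1$, and \eqref{black} gives
$u'y/\bar\rho\le2[\xi(t+1)]_i$. By \eqref{step},
$\rho_i(t+1)^2\le\bar\rho^2+2u'y+5$. Concavity of the square root now yields
\[
\rho_i(t+1)\le\bar\rho+\frac{2u'y+5}{2\bar\rho}
\le\sum_j[A(t)]_{ij}\rho_j(t)+2[\xi(t+1)]_i+\frac5{2\sqrt{t+1}} .
\]
Since $\rho_i(0)=1$, induction gives, for $t\ge1$,
\[
D_i(t)\le\rho_i(t)\le2[Z(t)]_i+1+\frac52\sum_{s=1}^ts^{-1/2}\le2[Z(t)]_i+6\sqrt t .
\]
For the converse, take $x_i(t)=[\xi(t)]_i$. Then \eqref{black} holds with equality
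for $X=\{0\}$.

\subsection*{Proof of Theorem \ref{thm:easy}}
In case (a) we have $u'y\le0$ in \eqref{step}. Hence
$\max_iD_i(t+1)^2\le\max_iD_i(t)^2+4$, and $D_i(t)^2\le4t$. In case (b) the vectors
$p_s$ in \eqref{back} are deterministic, so the terms $p_s\xi(s)$ are martingale
differences bounded by $1$. Apply the Azuma--Hoeffding inequality and
Lemma~\ref{lem:red}. Convergence w.p.1 follows from the Borel--Cantelli lemma with
$\lambda=t^{1/4}$.

\subsection*{Proof of Lemma \ref{lem:struct}}
(a) The claim is trivial for empty $\cB$. Otherwise choose a finite subset of $\cB$
with the same arrows and the same fixed space, and let $M$ be its mean. Then $M$
has the same classes as $\cB$, and $F(\cB)\subseteq F(M)$. The space $F(M)$ is
spanned by probability vectors, which lie in $F(\cB)$ because $\cA$ is
cancellation-free. So $F(\cB)=F(M)$.

(b) Let $M$ be the mean of $P_1,\dots,P_k\in\cS$, and let $\cB=\{P_1,\dots,P_k\}$.
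Again $F(\cB)\subseteq F(M)$, and $M$ and $\cB$ have the same classes. Classes are
disjoint, so the hypothesis gives $\dim F(\cB)\ge\dim F(M)$. Thus $F(M)=F(\cB)$, as
required. With positive diagonals, a set is closed for a product exactly when it is
closed for every factor. The same argument then works with $\cB$ equal to the set
of letters of words representing $P_1,\dots,P_k$.

\subsection*{Proof of Lemma \ref{lem:attack}}
Let $(\zeta_k,W_k)$, $k\ge1$, be independent copies of $(\zeta,W)$, and let $\tau_k$
be the total length of $W_1,\dots,W_k$. Round $k$ consists of the times
$\tau_{k-1}+1,\dots,\tau_k$. At its first time, the pair $(\zeta_k,W_k)$ is revealed
and the noise is $\zeta_ke_j$. At its other times the noise is zero. The weights of
the round are the letters of $W_k$, read from right to left, and $A(0)$ is
arbitrary. This defines a noise process.

The vectors $Y_k=A(\tau_k)Z(\tau_k)$ satisfy $Y_0=0$ and
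$Y_k=W_k(Y_{k-1}+\zeta_ke_j)$. Hence $\|Y_k\|_\infty\le k$ and
\begin{equation}\label{incr}
\pi Y_k-\pi Y_{k-1}=(\pi W_k-\pi)Y_{k-1}+\zeta_k\,\pi W_ke_j .
\end{equation}
For $k\le t$, the conditional mean of \eqref{incr} given the earlier rounds is at
least $\gamma-\theta t$, which we may assume is positive. The index
$\nu=\min\{k:\tau_k\ge t\}$ is a stopping time for the rounds, and
$t/\ell\le\nu\le t$. Optional stopping gives
$\E\,\pi Y_\nu\ge(\gamma-\theta t)t/\ell$. Finally,
$Y_\nu=A(\tau_\nu)\cdots A(t)Z(t)$. So $\pi Y_\nu$ is a convex combination of the
entries of $Z(t)$, and $\|Z(t)\|_\infty\ge\pi Y_\nu$.

\subsection*{Proof of Theorem \ref{thm:main}}
Suppose that (i) fails for $\pi$ and $P_1,\dots,P_k$. The vectors $\pi P_l$ are not
all equal, so after relabeling $\pi(P_1-P_2)e_j>0$ for some $j$. Draw $l$ uniformly
and let $W$ be a word representing $P_l$. Set $\zeta=1$ if $l=1$ and $\zeta=-1$ if
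$l=2$, and use an independent fair sign otherwise. Lemma~\ref{lem:attack} applies
with $\theta=0$ and $\gamma=\pi(P_1-P_2)e_j/k$. With Lemma~\ref{lem:red}, it gives
the process in the last sentence of the theorem. Thus (iii) fails, and so does (ii)
by bounded convergence.

Now assume (i). We prove (ii) and (iii) in four steps.

\emph{Step 1: it suffices to show that $\inf_Tg(T)/T=0$.}
Fix $m$ and a noise process. For $b\ge0$, let $\tilde Z_b$ be the state reached at
time $(b+1)m$ when the recursion is restarted from zero at time $bm$. Then
\[
\|Z((b+1)m)\|_\infty\le\|Z(bm)\|_\infty+\|\tilde Z_b\|_\infty,\qquad
\|\tilde Z_b\|_\infty\le m .
\]
Conditioned on any event of $\cF_{bm}$ of positive probability, the restarted
process is a noise process. So $\E[\|\tilde Z_b\|_\infty\mid\cF_{bm}]\le g(m)$. It
follows that $g(t)\le tg(m)/m+m$ and, by the strong law,
$\limsup_t\|Z(t)\|_\infty/t\le g(m)/m$ w.p.1. If the infimum is zero, (ii) and (iii)
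follow from Lemma~\ref{lem:red}.

\emph{Step 2: passage to an ergodic process.}
Suppose instead that, for some $\gamma>0$ and every $T$, a noise process has
$\E\|Z(T)\|_\infty\ge\gamma T$. Choose a random index $i$ and sign $\sigma$ with
$\|Z(T)\|_\infty=\sigma[Z(T)]_i$, and define $p_s$ by \eqref{back}. The points
$\omega_s=(\xi(s),A(s),p_s,\sigma)$, $1\le s\le T$, lie in a fixed compact set.
Extend them by a fixed value to all $s\in\mathbb Z$.

Following the Krylov--Bogolyubov construction, average the laws of the shifted
sequences $(\omega_{s+u})_{s\in\mathbb Z}$ over $u=1,\dots,T$, and take a weak limit
point as $T\to\infty$. We obtain a stationary sequence
$(\xi_s,A_s,p_s,\sigma_s)_{s\in\mathbb Z}$ such that:
\begin{itemize}
\item[(P1)] $p_s=p_{s+1}A_s$ and $\sigma_s=\sigma_{s+1}$ w.p.1;
\item[(P2)] $\E[h\,\xi_0]=0$ for every continuous function $h$ of finitely many
$(\xi_s,A_s)$ with $s<0$;
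\item[(P3)] $\E[\sigma_0p_0\xi_0]\ge\gamma$.
\end{itemize}
Indeed, each property is a statement about integrals of continuous functions, and
holds for the averaged laws up to a boundary error $O(1/T)$. By (P2) and
stationarity, $\xi_s$ has conditional mean zero given $(\xi_u,A_u)_{u<s}$.

For each $h$ in a countable dense set, the time averages of the shifts of $h\xi_0$
tend to zero w.p.1 by the strong law. By Birkhoff's theorem, (P2) therefore holds in
almost every ergodic component. So does (P1), and (P3) holds in a set of components
of positive measure. We may thus assume that the sequence is ergodic.

\emph{Step 3: $p_0$ takes finitely many values.}
Condition on an event $\{\operatorname{supp}p_0=C\}$ of positive probability. Let
$0=s_0>s_1>\cdots$ be the nonpositive times at which the support is $C$. Put
$q_k=p_{s_k}$ and $\Pi_k=A_{s_k-1}A_{s_k-2}\cdots A_{s_{k+1}}\in\cS$. The sequence
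$(q_k,\Pi_k)$ is stationary, and $q_{k+1}=q_k\Pi_k$. In particular, $C$ is closed for
$\Pi_k$.

Let $G$ be the set of arrows starting in $C$ that occur in $\Pi_0$ with positive
probability. Let $\cB$ consist of the matrices in $\cS$ whose arrows starting in $C$
all lie in $G$. Then $\Pi_k\in\cB$ w.p.1, the set $C$ is closed for $\cB$, and the
arrows of $\cB$ starting in $C$ are exactly those of $G$.

Let $C_0$ be the union of the classes of $\cB$ contained in $C$. The mass of $q_k$
on $C_0$ is nondecreasing in $k$ and stationary, hence constant w.p.1. Since $q_k$ is
positive on $C$, no arrow of $G$ enters $C_0$ from $C\setminus C_0$. But every index
in $C$ has a path to $C_0$, so $C_0=C$. By Lemma~\ref{lem:struct}(a), $\cB$ fixes a
probability vector $\pi$ with support $C$.

For $i\in C$ put $f_k(i)=[q_k]_i/[\pi]_i$. For $j\in C$,
\[
f_{k+1}(j)=\sum_{i\in C}\frac{[\pi]_i[\Pi_k]_{ij}}{[\pi]_j}\,f_k(i),
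\]
and the coefficients sum to one. By Jensen's inequality, $\sum_{i\in C}[\pi]_if_k(i)^2$
is nonincreasing in $k$. Being stationary, it is constant w.p.1. Equality in Jensen's
inequality forces every value of $f_{k+1}$ to be a value of $f_k$. Hence the sequence
$(q_k)$ takes finitely many values w.p.1.

Now remove the conditioning. There are finitely many sets $C$, so by stationarity
$\{p_s:s\le0\}$ is finite w.p.1. By ergodicity, this set is dense in the topological
support $\cP$ of the law of $p_0$. Thus $\cP$ is finite.

\emph{Step 4: $p_{s+1}$ is determined by $p_s$ and $A_s$.}
A typical path visits every point of $\cP$ at arbitrarily early and arbitrarily late
times. By (P1), for all $p,q\in\cP$ there is $R\in\cS$ with $qR=p$.

Suppose that $p,\tilde p,q\in\cP$ and $A\in\cA$ satisfy $pA=\tilde pA=q$. Choose
$R,\tilde R\in\cS$ with $qR=p$ and $q\tilde R=\tilde p$. The vector
$\mu=(p+\tilde p)/2$ satisfies $\mu AR=p$ and $\mu A\tilde R=\tilde p$, so
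\[
(\mu AR-\mu)+(\mu A\tilde R-\mu)=0 .
\]
By (i), $p=\mu=\tilde p$.

We may therefore define a Borel map $\psi:\cP\times\cA\to\cP$ by letting $\psi(q,A)$
be the unique $p\in\cP$ with $pA=q$, or $q$ if there is none. By (P1),
$p_{s+1}=\psi(p_s,A_s)$. For each $q\in\cP$, set $p_0^q=q$ and
$p_{s+1}^q=\psi(p_s^q,A_s)$. The vector $p_s^q$ is a function of $A_0,\dots,A_{s-1}$.
By (P2) and the strong law, $T^{-1}\sum_{s=1}^Tp_s^q\xi_s\to0$ w.p.1. The sequence
$(p_s)_{s\ge0}$ is one of these finitely many sequences, and $\sigma_s$ is constant
in $s$. Hence $T^{-1}\sum_{s=1}^T\sigma_sp_s\xi_s\to0$ w.p.1. By Birkhoff's theorem,
this contradicts (P3).

\subsection*{Proof of Theorem \ref{thm:cons}}
We begin with the usual consensus estimate (cf.\ \cite{BHOT}). Under
Assumptions~\ref{as:alpha}--\ref{as:conn}, any $nQ$ consecutive times contain $n-1$
full windows. The product over a window strictly enlarges the support of any
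probability vector that is not already positive. So a product of $nQ$ consecutive
weights has all entries at least $\alpha^{nQ}$. Two rows of a product of $m$
consecutive weights are then within $2(1-\alpha^{nQ})^{\lfloor m/(nQ)\rfloor}$ in
$\ell_1$. Since $t\hat x_i(t)=\sum_{s=1}^t\sum_j[A(t-1)\cdots A(s)]_{ij}x_j(s)$,
\begin{equation}\label{spread}
t\,\|\hat x_i(t)-\hat x_j(t)\|\le2nQ\alpha^{-nQ}\qquad\text{for all }i,j,t .
\end{equation}

(a) The support of $\pi$ is closed for $\cA$, so $\pi$ is positive and $\cA$ is
cancellation-free. For any noise process, Jensen's inequality and $\pi A(t)=\pi$
show that $\E\sum_i[\pi]_i[Z(t)]_i^2$ grows by at most $1$ per step. Hence
$g(t)\le(t/\min_i[\pi]_i)^{1/2}$, and Lemma~\ref{lem:red} bounds $r(t)$. By
\eqref{dyn},
\[
t\sum_j[\pi]_j\hat x_j(t)=\sum_{s=1}^t\sum_j[\pi]_jx_j(s),
\]
so \eqref{spread} gives the consensus bound.

(b) Choose a word $P_1$ whose arrows form a strongly connected graph. It fixes a
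unique probability vector $\pi_0$. Choose $A\in\cA$ with $\pi_0A\ne\pi_0$, put
$P_2=P_1A$, and let $\ell$ be the length of $P_2$. Let $\pi$ be a probability vector
fixed by $(P_1+P_2)/2$. If $\pi P_1=\pi P_2$, then both equal $\pi$, which gives
$\pi=\pi_0$ and $\pi_0A=\pi_0$, a contradiction. Hence
$\gamma=\pi(P_1-P_2)e_j/2>0$ for some $j$.

Run the process in the proof of Lemma~\ref{lem:attack}, with $W=P_1$ if $\zeta=1$
and $W=P_2$ otherwise. It satisfies Assumption~\ref{as:conn} with $Q=2\ell$. By
\eqref{spread}, the differences between the entries of $Z(t)$, and hence of $Y_k$,
are uniformly bounded. The increments \eqref{incr} are therefore bounded, and their
conditional mean is $\gamma$. Thus $\pi Y_k/k\to\gamma$ and $\tau_k/k\to\ell-1/2$
w.p.1. Since $\pi Y_\nu$ is a convex combination of the entries of $Z(t)$, we obtain
$[Z(t)]_i/t\to\gamma/(\ell-1/2)$ for every $i$.

\subsection*{Proof of Lemma \ref{lem:var}}
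The argument is a standard dyadic chaining. Put $v=1+V(T)$. Since $g(T)\le T$, we
may assume $v\le T$. In \eqref{back}, each function $s\mapsto[p_s]_j$ takes values
in $[0,1]$ and has total variation at most $v$. It therefore suffices to show, for
scalar martingale differences $\xi_s\in[-1,1]$, that
\[
\E\sup_f\Big|\sum_{s=1}^Tf(s)\xi_s\Big|\le c\sqrt{vT},
\]
where $f$ ranges over all such functions.

Choose $J$ with $2^J\le T/v<2^{J+1}$. Extend the time interval to a multiple of $2^J$
not exceeding $2T$, with zero noise and constant $f$. For $0\le k\le J$, partition it
into consecutive intervals of length $2^k$, and write $\xi_I=\sum_{s\in I}\xi_s$. On
each interval of length $2^k$, let $f_k$ equal the value of $f$ at its first point.
Thus $f_0=f$.

For $k<J$, the function $f_k-f_{k+1}$ has a constant value $a_I$ on each interval $I$
of length $2^k$. The nonzero $a_I$ are increments of $f$ over disjoint intervals.
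Hence $|a_I|\le1$ and $\sum_I|a_I|^{4/3}\le\sum_I|a_I|\le v$. By the inequalities of
H\"older and Jensen,
\[
\E\sup_f\Big|\sum_s(f_k-f_{k+1})(s)\,\xi_s\Big|
\le v^{3/4}\Big(\sum_I\E\xi_I^4\Big)^{1/4}\le v^{3/4}(32\,T2^k)^{1/4}.
\]
These bounds sum over $k<J$ to $O(\sqrt{vT})$. The remaining term $f_J$ contributes
at most $\sum_{|I|=2^J}\E|\xi_I|\le2T2^{-J/2}\le2\sqrt{2vT}$.

\subsection*{Proof of Lemma \ref{lem:tower}}
The first two steps hold for all $n\ge2$ and are also used for Lemma~\ref{lem:gap}.

\emph{Step 1: flats and blocks.}
Call a space $F=F(\cB)$ with $\cB\subseteq\cA$ a \emph{flat}. Its \emph{rank} is
$n-\dim F$. By Lemma~\ref{lem:struct}(a), the rank is at most $n-1$, and the classes
of $\cB$ are the minimal supports of nonzero vectors of $F$. We call them the classes
of $F$.

Two subfamilies with the same arrows have the same flat, because the flat of their
union is contained in both flats and has the same dimension. So there are finitely
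many flats. By Assumption~\ref{as:alpha}, $F(A)$ is also locally constant on $\cA$.

The flat and the rank of a word are those of its set of letters. A word of rank zero
has no letter other than $I$. For a flat $F$ of positive rank, an \emph{$F$-block} is
a word with flat $F$ all of whose proper prefixes have lower rank. It is thus a word
of lower rank followed by one letter. Cutting greedily from the left, we can write
every word with flat $F$ as a sequence of $F$-blocks followed by a word of lower rank.

\emph{Step 2: distance to a flat.}
Put $|p|_F=\min_{f\in F}\|p-f\|_1$. For a row-stochastic $W$ that fixes every vector
of $F$, put $\kappa(W)=\max_i|e_i'W|_F\le1$. Subtracting from $p$ a nearest point of
$F$ and expanding in the $e_i'$, we get
\begin{equation}\label{semi}
|pW|_F\le\kappa(W)\,|p|_F,\qquad\|pW-p\|_1\le2|p|_F .
\end{equation}
In particular, $\kappa$ is submultiplicative. If a probability vector $p$ has entries
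at least $\beta$ on a class $C$ of $F$, then
\begin{equation}\label{mass}
|p|_F\le\|p-\beta\pi_C\|_1=1-\beta .
\end{equation}

Let $W$ consist of $n$ consecutive $F$-blocks, of total length $\ell$. Starting from
$e_i'$, the support never shrinks, and it cannot grow in each of the $n$ blocks. At
some point it is therefore closed for all letters of a block, and so it contains a
class of $F$. The positive entries of $W$ are at least $\alpha^\ell$. By \eqref{mass},
\begin{equation}\label{contr}
\kappa(W)\le1-\alpha^\ell .
\end{equation}

\emph{Step 3: induction on the rank.}
Fix $\delta\in(0,1)$. We claim that, for $1\le k\le n-1$, every word of rank at most
$k$ and length $T$ has variation at most $(k-1)\delta T+K_k$, where
\[
K_1=2n\alpha^{-n},\qquad K_{k-1}\le K_k\le\exp(cK_{k-1}/\delta)\quad(k\ge2),
\]
and $c$ depends only on $n$ and $\alpha$.

In a word of rank one, delete the identity letters. Each remaining letter is a block.
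By \eqref{semi} and \eqref{contr}, the variation is at most
$2n\sum_{b\ge0}(1-\alpha^n)^b=K_1$.

Now take a word whose flat $F$ has rank $k\ge2$, and put $K=K_{k-1}\ge2$. Group its
blocks into \emph{stages} of $n$ blocks, and regard what is left as one incomplete
stage. By induction, a stage of length $\ell$ has variation at most
$(k-2)\delta\ell+2nK$. Call a stage short if $\ell\le\Lambda:=2nK/\delta$. Any other
stage has variation at most $(k-1)\delta\ell$.

After $J=\lceil\alpha^{-\Lambda}\log(2/\delta)\rceil$ complete short stages, the
current probability vector $p$ has $|p|_F\le\delta/2$, by \eqref{semi} and
\eqref{contr}. Each later letter then contributes at most $\delta$. So the claim holds
with $K_k=2nK(J+1)$, which has the stated size.

Since $x\exp^{(m)}(y)\le\exp^{(m)}(x+y)$ for $x,y\ge0$ and $m\ge1$, we obtain
$K_{n-1}\le\exp^{(n-2)}(c'/\delta)$ for a constant $c'$. For large $T$, take
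$\delta=c'/\log^{(n-2)}\sqrt T$. Then
$V(T)\le n\delta T+\sqrt T=O(T/\log^{(n-2)}T)$.

\subsection*{Proof of Lemma \ref{lem:gap}}
Call a flat $F$ of positive rank \emph{contracting} if, for some $m$, every product of
$m$ $F$-blocks has $\kappa\le1/2$. Flats of rank one are contracting: delete the
identity letters and apply \eqref{contr} with $\ell=n$.

Call a set of row-stochastic matrices \emph{$k$-approximable} if there is $c$ such
that, for all $\varepsilon\in(0,1/2)$, each member is within $\varepsilon$ of a word of
length at most $c(\log(1/\varepsilon))^k$. In a product of row-stochastic matrices, the
total error is at most the sum of the errors of the factors. This property is therefore
preserved by products of a bounded number of factors, as well as by closures and finite
unions.

\emph{Step 1: if all flats of ranks $1,\dots,k$ are contracting, then the words of rank
at most $k$ have uniformly bounded variation and form a $k$-approximable set.}
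This is clear for $k=0$. Assume it for $k-1$, with variation bound $K$. Since there are
finitely many flats, it suffices to treat the words with one given flat $F$ of rank $k$.
Let $m$ be as in the definition of a contracting flat.

The variation of an $F$-block from $p$ is a seminorm in $p$. It vanishes on $F$ and is at
most $K+2$ at each $e_i'$, so it is at most $(K+2)|p|_F$. The same bound holds for the
final word of lower rank. Since $|p|_F$ is at least halved every $m$ blocks, the total
variation is at most $2m(K+2)$.

Next, let $b=m\lceil\log_2(4/\varepsilon)\rceil$. If the word has at least $b$ blocks,
discard everything after the first $b$. By \eqref{semi}, this changes the product by at
most $\varepsilon/2$. What remains consists of at most $b$ single letters and at most $b$
words of lower rank. Approximate each of the latter within $\varepsilon/(2b)$. The
resulting word has length $O((\log(1/\varepsilon))^k)$.

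\emph{Step 2: a cycle in the limit.}
Let $V$ be unbounded. By Step 1, some flat is not contracting. Take such a flat $F$ of
least rank $k$. Then $2\le k\le n-1$, so $n\ge3$. By Step 1, the $F$-blocks, their
suffixes, and all limits of these form an $(n-2)$-approximable set.

Let $\mathcal W$ be the closure of the set of matrices given by single $F$-blocks. If the
continuous function $\kappa$ were less than one on the compact set of products of $2^n$
members of $\mathcal W$, then $F$ would be contracting. So there are
$W_1,\dots,W_{2^n}\in\mathcal W$ and $i$ with $|e_i'W_1\cdots W_{2^n}|_F=1$. By
\eqref{semi}, each of the vectors $e_i'W_1\cdots W_a$, $0\le a\le2^n$, is at distance one
from $F$. By \eqref{mass}, none of their supports contains a class of $F$.

Two of these supports coincide, say for $a<b$. The common support $U$ is closed for
$P=W_{a+1}\cdots W_b$, so $P$ fixes a probability vector $p$ supported in $U$. Since $U$
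contains no class of $F$, we have $p\notin F$.

Take $F$-blocks converging to $W_{a+1}$. Since $p\notin F$, the $l$th of them has a first
letter $B_l$ that does not fix $p$. Let $R_l$ be the suffix after this letter. Along a
subsequence, $B_l\to B\in\cA$ and $R_l\to R_*$. Then $pW_{a+1}=pBR_*$. Also $pB\ne p$,
because $F(B)=F(B_l)$ for large $l$. The matrix $R=R_*W_{a+2}\cdots W_b$ satisfies
$pBR=pP=p$ and has the required approximations.

\subsection*{Proof of Theorem \ref{thm:rate}}
By Lemma~\ref{lem:red}, it suffices to estimate $g(t)/t$.

\emph{The two cases.}
If $V$ is bounded, the rows of $A_1\cdots A_m$ have summable increments, so all
right-infinite products converge. If $V$ is unbounded, take $p,B,R$ from
Lemma~\ref{lem:gap} and put $\Delta=\|pB-p\|_1>0$. Choose words $R_l$ with
$\sum_l\|R_l-R\|<\Delta/4$. For every $l$, the vector $pBR_1\cdots BR_l$ is within
$\Delta/4$ of $p$, and its product with $B$ is within $\Delta/4$ of $pB$. Thus
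$BR_1BR_2\cdots$ diverges. Hence case (a) holds exactly when $V$ is bounded.

\emph{Case (a).}
The upper bound follows from Lemma~\ref{lem:var}. For the lower bound, give all players
the same fair sign at each time. Every entry of $Z(t)$ is then the sum of these signs, so
$g(t)\ge\sqrt{t/3}$.

\emph{Case (b).}
The upper bound follows from Lemmas~\ref{lem:var} and~\ref{lem:tower}. For the lower
bound, put $M=(RB+R)/2$. Since $RB\ge\alpha R$ entrywise, $M$ and $RB$ have the same
arrows, so $\dim F(M)=\dim F(RB)$. The vector $q=pB$ satisfies $qRB=q$ and
$qM=(q+p)/2\ne q$. The two spaces are thus different, and some probability vector $\pi$ is
fixed by $M$ but not by $RB$. Hence $\gamma_0=\pi(RB-R)e_j/2>0$ for some $j$.

For large $t$, choose a word $\tilde R$ of length $O((\log t)^{n-2})$ within $t^{-2}$ of
$R$. It is nonempty because $R\ne I$. Let $W=\tilde RB$ if $\zeta=1$ and $W=\tilde R$
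otherwise. Lemma~\ref{lem:attack} applies with $\theta=t^{-2}$ and
$\gamma=\gamma_0-t^{-2}$, and gives $g(t)\ge c_1t/(\log t)^{n-2}$.

\emph{The family \eqref{slow} is cancellation-free.}
Suppose that a subfamily has a class $C$ with more than one element. Such a class is
strongly connected, and every cycle formed by the arrows in \eqref{slow} uses $1\to2$. So
the subfamily contains $B_2$, and $2,3\in C$. If $k\in C$ with $3\le k<n$, then $k$ needs an
arrow to another index. So the subfamily contains $B_k$, and $k+1\in C$. Hence $n\in C$,
although $n$ has no arrow to another index. This contradiction shows that all classes are
singletons, and Lemma~\ref{lem:struct}(b) applies.

\emph{The family \eqref{slow} attains the upper bound.}
Let $t$ be large, and let $m$ be the least odd integer with $m\ge2\log^{(n-2)}t$. A
\emph{test} $H$ lasts $m$ time steps. At each of them player 2 receives an independent fair
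sign, and the others receive zero. The first $m-1$ weights are $I$. The last weight is $B_2$
if the sum $S$ of the signs is positive, and $I$ otherwise.

Write $Y(s)=A(s)Z(s)$. A test with last weight $P$ replaces $Y$ by $P(Y+Se_2)$, where $(P,S)$
is independent of $Y$. We have $\E[SP]=\frac12\E|S|\,(B_2-I)$ and
$(B_2-I)e_2=\frac12(e_1-e_2)$. So a test acts on the mean by
\begin{equation}\label{test}
\E Y\ \longmapsto\ \bar B\,\E Y+\tfrac14\E|S|\,(e_1-e_2),\qquad \bar B=\tfrac12(I+B_2).
\end{equation}

We arrange tests and noiseless single steps $B_k$ in strings. Put $m_2=m$ and, for
$2\le k\le n-1$,
\[
L_k=\lfloor2^{m_k}/(8n)\rfloor,\qquad m_{k+1}=2m_kL_k .
\]
Define
\[
U_2=B_1^{m}H,\qquad U_{k+1}=U_k^{L_k}B_1^{m_{k+1}-1}B_{k+1}\quad(2\le k\le n-2).
\]
Then $U_k$ lasts $2m_k$ steps, and $U_{n-1}^{L_{n-1}}$ lasts $m_n$ steps. For large $m$ we have
$m_{k+1}/2\ge e^{m_k/2}$, so $m_n\ge\exp^{(n-2)}(m/2)\ge t$.

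Take the longest prefix of $U_{n-1}^{L_{n-1}}$ that lasts at most $t$ steps. Execute its symbols
from right to left, ending at time $t$, and use the weight $I$ with zero noise at all earlier
times. By \eqref{test},
\begin{equation}\label{gain}
e_1'\,\E Y(t)=\tfrac14\E|S|\sum_{\text{tests}}([p]_1-[p]_2).
\end{equation}
Here, for each test, $p$ is $e_1'$ multiplied by the symbols to its left, with $H$ replaced by
$\bar B$.

Follow this row vector from left to right. For $2\le k\le n-1$, index $k+1$ receives mass only
from index $2$, and only at the last symbol of a copy of $U_k$. Because of the preceding power of
$B_1$, it receives at most $2^{-m_k}$ each time. A run $U_k^{L_k}$ therefore adds at most $1/(8n)$.
If $k+1<n$, the mass at $k+1$ is halved by $B_{k+1}$ between consecutive runs. If $k+1=n$, there
is only one run. So each of the indices $3,\dots,n$ always has mass at most $1/(4n)$. At a test we
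also have $[p]_2\le2^{-m}\le1/8$, and hence $[p]_1-[p]_2\ge1/2$.

The first half of the duration of $U_{k+1}$ consists of copies of $U_k$. By induction, copies of
$U_2$ occupy at least a fraction $2^{3-n}$ of every initial part of the string. Our prefix thus
contains at least $2^{2-n}t/m-1$ tests. By \eqref{gain},
\[
g(t)\ge e_1'\,\E Y(t)\ge\frac18\sqrt{\frac m3}\Big(\frac{2^{2-n}t}{m}-1\Big)
\ge\frac{c\,t}{\sqrt{\log^{(n-2)}t}}
\]
for some $c>0$ and all large $t$. Together with the upper bound in (b), this proves the last
claim.

\end{document}
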